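# Stochastic Damped L-BFGS with Layered Momentum: the Exact Trade-off between Noise and Smoothness Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stochastic damped L-BFGS method whose gradient estimator cuts each sample into layers by magnitude and averages larger layers over longer horizons. Suppose that the noise has a bounded $p$-th moment, $1<p\le2$, and that the stochastic gradient is Lipschitz in $q$-th moment, $2\le q\le\infty$. With $p'=p/(p-1)$, the method reaches a mean-square gradient norm of $\epsilon^2$ after $O(\epsilon^{-\max\{3,\;p',\;2+p'/q\}})$ gradient evaluations. We prove a matching lower bound for all randomized algorithms, even those that reuse samples. Thus the complexity $\epsilon^{-3}$ is attainable if and only if $p\ge3/2$ and $1/p+1/q\le1$. With decreasing steps, we also obtain almost sure convergence without any uniform bound on the noise. The earlier theorems for the damped L-BFGS method VARCHEN cover $p=2$, $q=\infty$, with an exponent larger than $4$.

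## 1 Introduction and Related Work

We seek stationary points of a possibly nonconvex function
$$f(x)=\mathbb E_\xi[F(x,\xi)],\qquad x\in\mathbb R^n,$$
using stochastic gradients $g(x,\xi)$. A finite sum is the case where $\xi$ is a uniformly drawn index.

Lotfi, Bonniot de Ruisselet, Orban and Lodi [9] introduced VARCHEN, which adds eigenvalue control to the stochastic damped L-BFGS method of Wang et al. [18]. They assume that every sample gradient is Lipschitz and that the variance is uniformly bounded. They show that $\liminf\|\nabla f(x_k)\|=0$ almost surely, and that the limit is zero if $\mathbb E\|g\|^2$ is also bounded. They reach $\frac1T\sum_k\mathbb E\|\nabla f(x_k)\|^2\le\epsilon^2$ with $T=O(\epsilon^{-2/(1-b)})$, for any $b\in(\frac12,1)$.

With bounded variance, recursive estimators lower the cost to $O(\epsilon^{-3})$ [4], also for damped L-BFGS [19]. This is optimal under mean-square smoothness [1]. With only $p<2$ noise moments, Liu, Zhang and Zhou [8] obtained $\tilde O(\epsilon^{-1-p'})$ for Lipschitz sample gradients.

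The closest work is that of Fradin, Sadiev, Condat and Richtárik [5]. For smoothness in $q$-th moment with $1<q\le2$, they obtain the exponent $\max\{p',2+p'/q\}$ and show that it is optimal for zero-respecting algorithms. For $q>2$, the best published bound we know of is theirs with $q=2$. Noise that grows with the distance from $x_0$ is studied in [17]. Almost sure convergence with $p>1$ moments, under a drift condition, is studied in [11].

| Result | Noise | Smoothness | Exponent of $1/\epsilon$ | Value at $p=3/2$ |
|---|---|---|---|---|
| VARCHEN [9] | $p=2$ | $q=\infty$ | larger than $4$ | not covered |
| SpiderSQN [19] | $p=2$ | $q=\infty$ | $3$ | not covered |
| Liu et al. [8] | $1<p\le2$ | $q=\infty$ | $1+p'$ | $4$ |
| Fradin et al. [5] | $1<p\le2$ | $q\ge2$ | $\max\{p',2+p'/2\}$ | $7/2$ |
| This paper (tight) | $1<p\le2$ | $q\ge2$ | $\max\{3,p',2+p'/q\}$ | $3$ if $q\ge3$ |

### Our contributions:

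- **Exact complexity.** We determine the complexity, up to constants, for all $1<p\le2\le q\le\infty$. The exponent improves on [5] whenever $4/3<p<2$ and $q>2$. Higher smoothness moments help until $q=p'$, and no further.
- **Weaker assumptions for almost sure convergence.** The lower limit of the gradient norms is zero for merely integrable noise. The limit is zero if $\|g\|\log(2+\|g\|)$ is integrable at the starting point.
- **A new gradient estimator.** It uses six gradients per iteration, which also supply the curvature pairs. Under the assumptions of [9], it replaces the standard deviation in the $\epsilon^{-3}$ term by the mean absolute deviation.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$, with the essential supremum for $s=\infty$. The conjugate exponent of $s$ is $s'$. The projection onto the ball of radius $u$ centred at $0$ is $\Pi_u$. The noise is $\zeta(x,\xi)=g(x,\xi)-\nabla f(x)$.

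## 2 Formulation of the method

Given an estimate $v_k$ of $\nabla f(x_k)$, the iteration is
$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kv_k.\tag{1}$$
Iteration $k\ge1$ draws a triple $\Xi_k$ of fresh independent samples. Let $\bar g(x,\Xi)$ be the mean of the three gradients, and put $y_{k-1}=\bar g(x_k,\Xi_k)-\bar g(x_{k-1},\Xi_k)$.

Fix $0<\lambda\le\Lambda$ and $\eta\in(0,1)$, and write $\kappa=\Lambda/\lambda$. Let $\gamma_k\in[\lambda,\Lambda]$ be any scaling computed from the available data. Following [15, 18, 9], we damp $y_{k-1}$ to
$$\hat y_{k-1}=\theta y_{k-1}+(1-\theta)s_{k-1}/\gamma_k,$$
where $\theta$ is the largest number in $[0,1]$ with $s_{k-1}^\top\hat y_{k-1}\ge\eta\|s_{k-1}\|^2/\gamma_k$. A fixed number of recent pairs with $s\ne0$ are stored. The matrix $H_k$ is obtained from $\gamma_kI$ by applying, for each stored pair,
$$H\leftarrow(I-\rho s\hat y^\top)H(I-\rho\hat ys^\top)+\rho ss^\top,\qquad\rho=1/s^\top\hat y.$$
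The two-loop recursion [12] computes $H_kv_k$.

VARCHEN shortens its memory when estimated eigenvalue bounds leave $[\lambda,\Lambda]$. We keep this idea, but test $H_k$ only on $v_k$:
$$\lambda\|v_k\|^2\le v_k^\top H_kv_k,\qquad\|H_kv_k\|^2\le\Lambda\,v_k^\top H_kv_k.\tag{2}$$
The test costs $O(n)$ operations. It passes whenever the spectrum of $H_k$ lies in $[\lambda,\Lambda]$, and in particular for $H_k=\gamma_kI$. It implies $\|H_kv_k\|\le\Lambda\|v_k\|$.

## 3 A stochastic damped L-BFGS with layered momentum

Two assumptions are in force throughout.

**Assumption 1.** The function $f$ is $\mathcal C^1$, and $f(x_0)-\inf f\le\Delta$ for some $\Delta>0$.

**Assumption 2.** The map $g$ is measurable, and $g(x,\xi)$ is integrable with mean $\nabla f(x)$. For some $q\in[2,\infty]$ and $L>0$,
$$\|g(x,\xi)-g(y,\xi)\|_{L^q}\le L\|x-y\|\qquad\text{for all }x,y.$$

By Jensen's inequality, $\nabla f$ is then $L$-Lipschitz.

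We first isolate the heavy tail. Let $c(x,\Xi)$ be the coordinatewise median of the three gradients, and set
$$z(x,\Xi)=\bar g(x,\Xi)-c(x,\Xi),\qquad\tilde c(x,\Xi)=c(x,\Xi)-\nabla f(x).$$
The median has finite variance even when the samples do not. All proofs are in Appendix A.

**Lemma 1.** *For all $x,y$ and $s\ge1$, with the argument $\Xi$ omitted,*
$$\|\tilde c(x)\|_{L^2}\le\sqrt3\,\|\zeta(x)\|_{L^1},\qquad\|z(x)\|_{L^s}\le3\|\zeta(x)\|_{L^s},$$
$$\max\big\{\|\tilde c(x)-\tilde c(y)\|_{L^q},\ \|z(x)-z(y)\|_{L^q}\big\}\le6L\|x-y\|.$$

Next we cut $z$ into layers. Choose $\tau>0$ and $J\in\{0,1,\dots,\infty\}$, and put $\tau_j=2^j\tau$ for $j\ge0$ and $\tau_{-1}=0$. For integers $0\le j\le J$, define
$$\phi_j=\Pi_{\tau_j}-\Pi_{\tau_{j-1}},\qquad h_0=c+\phi_0(z),\qquad h_j=\phi_j(z)\quad(j\ge1).$$
Each layer has its own momentum parameter. For $r\in[1,2]$ and $\beta_k\in(0,1]$, let $\beta_{k,j}=\beta_k2^{-(2-r)j}$ and
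$$v_k^j=h_j(x_k,\Xi_k)+(1-\beta_{k,j})\big(v_{k-1}^j-h_j(x_{k-1},\Xi_k)\big),\qquad v_k=\sum_{j=0}^Jv_k^j.\tag{3}$$

The motivation is simplest when $q=\infty$. A noise value of size $u$ cannot vanish until $x$ has moved a distance $u/(2L)$. Information about large values therefore remains useful for longer.

Within one layer, (3) is the recursive momentum of Cutkosky and Orabona [3]. Other ingredients also have precedents: clipping around an estimated centre [7, 13], dyadic splitting by magnitude in mean estimation [6], and the combination of several momentum vectors [10]. Our addition is to tie the horizon to the magnitude. The next lemma shows that the layers can then be summed without losing a logarithm.

**Lemma 2.** *Let $\beta\in(0,1]$ and $b_j=\beta2^{-(2-r)j}$. For integers $a\ge0$, let $\Phi_a=\sum_{j=0}^J(1-b_j)^a\phi_j$. Given $z,z'\in\mathbb R^n$, let $i=i(z,z')$ be the smallest $i\ge0$ such that $i=J$ or $\max\{\|z\|,\|z'\|\}\le\tau_i$, and put $G=2^i$. Then*
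$$\Big(\sum_{a\ge0}\|\Phi_a(z)-\Phi_{a+1}(z')\|^2\Big)^{1/2}\le\frac{G^{1-r/2}}{\sqrt\beta}\,\|z-z'\|+4\sqrt\beta\,\tau\,G^{r/2}.$$

> **Algorithm 1: Stochastic damped L-BFGS with layered momentum**
>
> 1. Choose $x_0,\lambda,\Lambda,\eta,\tau,J,r,m$, the memory length, and sequences $\alpha_k,\beta_k$.
> 2. Draw $m$ independent triples. Let $v_0^j$ be the average of $h_j(x_0,\cdot)$ over them, and let $v_0=\sum_jv_0^j$.
> 3. For $k=0,1,\dots$:
>    - If $k\ge1$, draw $\Xi_k$, compute $v_k$ by (3), and update the stored pairs with $(s_{k-1},\hat y_{k-1})$.
>    - Compute $H_kv_k$. If (2) fails, discard the stored pairs and set $H_k=\gamma_kI$.
>    - Take the step (1).

Running $T$ iterations uses at most $3m+6T$ gradients. The complexity bounds need one more assumption.

**Assumption 3.** For some $p\in(1,2]$ and $\sigma>0$, we have $\|\zeta(x,\xi)\|_{L^p}\le\sigma$ for all $x$.

When $q\ge p'$, we have $q'\le p$. In that case $\bar\sigma\le\sigma$ denotes any bound on $\sup_x\|\zeta(x,\xi)\|_{L^{q'}}$, and $\bar\sigma=\sigma$ is always allowed. For a tolerance $\delta\in(0,3\sigma]$, put $R=(3\sigma/\delta)^{p'}$ and
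$$
\begin{gathered}
r=q',\qquad
\tau=\begin{cases}\max\{3\bar\sigma,\delta\}&\text{if }q\ge p',\\ 2\delta R^{1/q}&\text{if }q<p',\end{cases}
\qquad\beta_k=\beta=\Big(\frac{\delta}{20\tau}\Big)^2,\\
J=\min\{j\ge0:\tau_j\ge\delta R\},\qquad m=\lceil5R\rceil.
\end{gathered}\tag{4}
$$
The estimator then stores at most $2+\log_2R$ layers.

**Theorem 3.** *Let Assumptions 1–3 hold, and run Algorithm 1 with (4) and any constant step size. For every $T\ge1$,*
$$\sum_{k<T}\mathbb E\|v_k-\nabla f(x_k)\|^2\le9T\delta^2+\frac{3456L^2}{\beta}\sum_{k<T}\mathbb E\|s_k\|^2<\infty.$$

## 4 Convergence and Complexity Analysis

Almost sure convergence requires neither Assumption 3 nor knowledge of any problem constant.

**Theorem 4.** *Let Assumptions 1 and 2 hold with some $q>2$. Run Algorithm 1 with $r=1$, $J=\infty$, $m=1$, arbitrary $\tau,\bar\alpha>0$, and*
$$\beta_k=(k+1)^{-2/3},\qquad\alpha_k=\frac{\bar\alpha}{(k+1)\max\{1,\|v_k\|\}}.$$
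*Almost surely, $v_k-\nabla f(x_k)\to0$, $\liminf\|\nabla f(x_k)\|=0$, and only $O(\log k)$ layers are nonzero at iteration $k$.*

*If moreover $\mathbb E\big[\|g(x_0,\xi)\|\log(2+\|g(x_0,\xi)\|)\big]<\infty$, then almost surely $f(x_k)$ converges and $\lim\|\nabla f(x_k)\|=0$.*

Our main result is the following pair of matching bounds. Define
$$Q=\Big(\frac\sigma\epsilon\Big)^{p'}+\frac{L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\max\{1,\;p'/q\}}.$$

**Theorem 5.** *Let Assumptions 1–3 hold, and let $0<\epsilon\le\sigma$. Run Algorithm 1 with (4) and*
$$\delta=\frac{\epsilon}{8\sqrt\kappa},\qquad\alpha_k=\frac{\delta}{5000\,L\Lambda\tau},\qquad T=\Big\lceil\frac{5000\,L\Delta\tau}{\delta^3}\Big\rceil.$$
*Then*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le\epsilon^2,$$
*and the number of gradient evaluations is $O(Q)$. When $1/p+1/q\le1$, this number is in fact*
$$O\Big(\Big(\frac\sigma\epsilon\Big)^{p'}+\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\bar\sigma}{\epsilon^3}\Big).\tag{5}$$
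*The implied constants depend only on $p$ and $\kappa$.*

The ratio $\kappa$ is chosen by the user. Under the assumptions of [9], namely $p=2$ and $q=\infty$, the constant $\bar\sigma$ in (5) only has to bound $\mathbb E\|\zeta\|$. For example, let $L$, $\Delta$ and the typical noise be of order one, with outliers of size $1/\epsilon$ occurring with probability $\epsilon$. Then $\sigma\asymp\epsilon^{-1/2}$ and $\bar\sigma\asymp1$. The usual term $L\Delta\sigma\epsilon^{-3}$ has order $\epsilon^{-7/2}$, whereas (5) has order $\epsilon^{-3}$.

For the lower bound, let $\xi_1,\xi_2,\dots$ be independent samples. A *query* is a pair $(x,\iota)$, and it returns $F(x,\xi_\iota)$ and $\nabla_xF(x,\xi_\iota)$. An algorithm may choose its queries and its output $\hat x$ from all previous replies and its own random seed. It may revisit any sample.

**Theorem 6.** *There are a universal constant $c_0>0$ and constants $c_p>0$ with the following property. Let $1<p\le2\le q\le\infty$ and $0<\epsilon\le c_0\min\{\sigma,\sqrt{L\Delta}\}$. For every algorithm making at most $c_pQ$ queries, there is an instance in some dimension that satisfies Assumptions 1–3 with $g=\nabla_xF$ and on which $\mathbb E\|\nabla f(\hat x)\|>\epsilon$.*

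A uniformly chosen iterate in Theorem 5 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Hence $Q$ is the minimax complexity, both for the mean and for the root-mean-square gradient norm. For fixed $L,\Delta,\sigma$, we have $Q=O(\epsilon^{-3})$ exactly when $p\ge3/2$ and $1/p+1/q\le1$.

The hard instance combines known devices. It uses the chain idea of Carmon et al. [2], and the erasure noise confined to one link from Arjevani et al. [1]. The block alignments, gates and weakly biased signs follow the finite-sum construction of Peng, Tang and Jia [14]. We assemble these so that both moments are controlled at once.

## 5 Conclusion

We strengthened the convergence and complexity theorems of [9] by changing the gradient estimator and the test on $H_k$. The resulting complexity is optimal for $1<p\le2\le q\le\infty$, with a transition at conjugate exponents. The range $1<q\le2$ is treated in [5].

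The gain comes from the estimator. The L-BFGS matrix enters the proofs only through (2), and we claim no worst-case benefit from it. Theorem 5 needs bounds on the problem parameters, and its numerical constants are not optimized. We report no experiments. Removing this tuning and testing the method in practice are left open.

## Appendix A. Proofs

### Proof of Lemma 1

For three real numbers, the median and the mean minus the median are continuous piecewise linear functions. Their partial derivatives lie in $[-1,1]$. Applied coordinatewise, each map therefore changes in norm by at most $\sum_{l=1}^3\|a^l-b^l\|$ when the vectors $(a^l)$ are replaced by $(b^l)$.

The vectors $\tilde c$ and $z$ are these two maps applied to the three noise vectors $\zeta^l$. In particular $\|z\|\le\sum_l\|\zeta^l\|$. Together with $\|\zeta(x)-\zeta(y)\|_{L^q}\le2L\|x-y\|$, this gives every bound except the first.

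Among three real numbers, one of the two other than the median has absolute value at least that of the median. Hence the squared median is at most $\sum_{l<l'}|a^la^{l'}|$. Summing over coordinates and using Cauchy–Schwarz gives
$$\|\tilde c\|^2\le\sum_{l<l'}\|\zeta^l\|\,\|\zeta^{l'}\|.$$
By independence, $\mathbb E\|\tilde c\|^2\le3(\mathbb E\|\zeta\|)^2$. ∎

### Proof of Lemma 2

The reflection $2\Pi_u-I$ is nonexpansive, so every difference $\Pi_u-\Pi_{u'}$ is $1$-Lipschitz. Each $\phi_j(z)$ is a nonnegative multiple of $z$, and
$$\|\phi_j(z)\|\le\tau_j,\qquad\sum_{j=0}^J\|\phi_j(z)\|=\min\{\|z\|,\tau_J\}.\tag{6}$$
The layers $j$ with $i<j\le J$ vanish at both $z$ and $z'$.

Fix $a$, and put $w_j=(1-b_j)^a$ and $w_{-1}=0$. These weights are nondecreasing in $j$, and
$$\sum_{j\le i}w_j\phi_j=\sum_{j\le i}(w_j-w_{j-1})(\Pi_{\tau_i}-\Pi_{\tau_{j-1}}).$$
Thus $\|\Phi_a(z)-\Phi_a(z')\|\le(1-b_i)^a\|z-z'\|$. Moreover,
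$$\|\Phi_a(z')-\Phi_{a+1}(z')\|\le\sum_{j\le i}b_j(1-b_j)^a\tau_j.$$

Now take the $\ell^2$ norm in $a$, using $\sum_a(1-b_j)^{2a}\le1/b_j$. The left side of the lemma is at most
$$b_i^{-1/2}\|z-z'\|+\sum_{j\le i}b_j^{1/2}\tau_j.$$
Here $b_i^{-1/2}=G^{1-r/2}/\sqrt\beta$. The sum equals $\sqrt\beta\,\tau\sum_{j\le i}2^{jr/2}$, which is at most $4\sqrt\beta\,\tau G^{r/2}$ because $r\ge1$. ∎

### Two preliminary relations

Let $\mathcal F_k$ be generated by the initial triples and $\Xi_1,\dots,\Xi_k$, and write $\mathbb E_k$ for the conditional expectation given $\mathcal F_k$. For $k\ge1$, the iterate $x_k$ is $\mathcal F_{k-1}$-measurable. We write $\tilde c_k,z_k$ for the values at $(x_k,\Xi_k)$, and $\tilde c_k',z_k'$ for those at $(x_{k-1},\Xi_k)$. Put
$$\bar h_j(x)=\mathbb E\,h_j(x,\Xi),\qquad e_k^j=v_k^j-\bar h_j(x_k),\qquad e_k=v_k-\nabla f(x_k).$$

*Error recursion.* Equation (3) gives
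$$e_k^j=(1-\beta_{k,j})e_{k-1}^j+X_k^j,\qquad X_k^j=Y_k^j-\mathbb E_{k-1}Y_k^j,\tag{7}$$
where
$$Y_k^j=\phi_j(z_k)-(1-\beta_{k,j})\phi_j(z_k')+\mathbf 1_{\{j=0\}}\big(\tilde c_k-(1-\beta_k)\tilde c_k'\big).$$
We may write $\tilde c$ in place of $c$ here because the difference is $\mathcal F_{k-1}$-measurable.

*Descent.* Put $\omega_k=\alpha_k\Lambda$. Averaging the two inequalities in (2) gives
$$v_k^\top s_k\le-\frac{\omega_k}{2\kappa}\|v_k\|^2-\frac{\|s_k\|^2}{2\omega_k}.$$
We also have
$$-e_k^\top s_k\le\omega_k\|e_k\|^2+\frac{\|s_k\|^2}{4\omega_k},\qquad\|v_k\|^2\ge\tfrac12\|\nabla f(x_k)\|^2-\|e_k\|^2.$$
Insert these into $f(x_{k+1})\le f(x_k)+(v_k-e_k)^\top s_k+\frac L2\|s_k\|^2$. Whenever $\omega_kL\le1/4$, we obtain
$$f(x_{k+1})\le f(x_k)-\frac{\omega_k}{4\kappa}\|\nabla f(x_k)\|^2-\frac{\|s_k\|^2}{8\omega_k}+\frac32\omega_k\|e_k\|^2.\tag{8}$$
This holds on every sample path, so $H_k$ may depend on $\Xi_k$.

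### Proof of Theorem 3

By induction, all $x_k$, $v_k$ and $s_k$ are square integrable. Indeed, the finitely many $\phi_j$ are bounded, $\tilde c$ has a uniformly bounded second moment, and $\nabla f$ is Lipschitz.

*Parameters.* Write $S=3\sigma$ and $M=\tau_J$. From (4),
$$\delta\le\tau\le2\delta R,\qquad\delta R\le M\le2\delta R,\qquad S^p(\delta R)^{1-p}=\delta,\qquad S^2\le\delta^2R.$$
We claim that, for every $x$,
$$\|\tilde c(x)\|_{L^2}\le\tau,\qquad\mathbb E\min\{\|z(x)\|,M\}^r\le\tau^r.\tag{9}$$
If $q\ge p'$, both bounds follow from Lemma 1 and $\tau\ge3\bar\sigma$. If $q<p'$, then $\tau\ge2S$, which gives the first bound. In that case $r>p$, so
$$\mathbb E\min\{\|z\|,M\}^r\le S^pM^{r-p}\le2^r\delta^rR^{r-1}=\tau^r.$$

*Decomposition.* Unrolling (7) and summing over $j$ gives
$$e_k=B(x_k)+I_k+\sum_{t=1}^k\big(Z_{t,k-t}-\mathbb E_{t-1}Z_{t,k-t}\big),\tag{10}$$
where $B(x)=\mathbb E[\Pi_Mz(x)-z(x)]$, $I_k=\sum_j(1-b_j)^ke_0^j$, and
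$$Z_{t,a}=(1-\beta)^a\big(\tilde c_t-(1-\beta)\tilde c_t'\big)+\Phi_a(z_t)-\Phi_{a+1}(z_t').$$

*Bias.* We have $\|B(x)\|\le\mathbb E\big[\|z\|\mathbf 1_{\{\|z\|>M\}}\big]\le S^pM^{1-p}\le\delta$.

*Initial error.* The vector $I_k$ is the centred average of $m$ independent copies of $(1-\beta)^k\tilde c(x_0)+\Phi_k(z(x_0))$. By (6) and Lemma 1,
$$\mathbb E\|I_k\|^2\le\frac2m\big(3\sigma^2+S^pM^{2-p}\big)\le\frac{5\delta^2R}{m}\le\delta^2.$$

*Martingale term.* Condition on $\mathcal F_{t-1}$ and let $G=2^{i(z_t,z_t')}$. If $i\ge1$, then $\tau_{i-1}$ is smaller than both $M$ and $\max\{\|z_t\|,\|z_t'\|\}$. Hence
$$G^r\le1+(2/\tau)^r\big(\min\{\|z_t\|,M\}^r+\min\{\|z_t'\|,M\}^r\big),$$
and (9) gives $\mathbb E_{t-1}G^r\le9$.

Since $r=q'$, we have $2/q+(2-r)/r=1$. Hölder's inequality and Lemma 1 yield
$$\mathbb E_{t-1}\big[G^{2-r}\|z_t-z_t'\|^2\big]\le9^{(2-r)/r}\,(6L\|s_{t-1}\|)^2\le(18L\|s_{t-1}\|)^2.$$

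Consider the norm $(\sum_a\mathbb E_{t-1}\|\cdot\|^2)^{1/2}$ on sequences indexed by $a$. By Lemma 2, the layer part of $(Z_{t,a})_a$ has norm at most $18L\|s_{t-1}\|/\sqrt\beta+12\sqrt\beta\,\tau$. By Lemma 1 and (9), the median part has norm at most $6L\|s_{t-1}\|/\sqrt\beta+\sqrt\beta\,\tau$. Therefore
$$\sum_{a\ge0}\mathbb E_{t-1}\|Z_{t,a}\|^2\le\frac{1152L^2}{\beta}\|s_{t-1}\|^2+338\beta\tau^2\le\frac{1152L^2}{\beta}\|s_{t-1}\|^2+\delta^2.\tag{11}$$

For fixed $k$, the terms of the sum in (10) are orthogonal. Thus
$$\mathbb E\|e_k\|^2\le6\delta^2+3\sum_{t=1}^k\mathbb E\|Z_{t,k-t}\|^2.$$
Sum over $k<T$, exchange the two sums, and apply (11). ∎

### Proof of Theorem 4

We use the Robbins–Siegmund theorem [16] in the following form. Let $V_k,A_k,B_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le V_k-A_k+B_k$ and $\sum B_k<\infty$ almost surely. Then almost surely $V_k$ has a finite limit and $\sum A_k<\infty$.

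We may assume $q<\infty$. Below, $C$ denotes deterministic constants independent of $k$, and $\ell_k=\log(k+2)$.

*Step 1: the increments.* Since $\|s_k\|\le\Lambda\bar\alpha/(k+1)$, we have $\|x_k-x_0\|\le C\ell_k$. Assumption 2 then gives $\|\zeta(x)\|_{L^1}\le C\ell_k$ at $x=x_{k-1}$ and at $x=x_k$. Put $i_k=i(z_k,z_k')$. Conditionally on $\mathcal F_{k-1}$, Lemma 1 gives
$$\|\tilde c_k'\|_{L^2}+\mathbb E_{k-1}2^{i_k}\le C\ell_k,\qquad\|\tilde c_k-\tilde c_k'\|_{L^q}+\|z_k-z_k'\|_{L^q}\le C\beta_k.$$
By Markov's inequality and Borel–Cantelli, $2^{i_k}\le k^2$ for all large $k$. This proves the claim on the number of layers.

For $r=1$ we have $\beta_{k,j}\tau_j=\beta_k\tau$, so
$$\sum_j(j+1)^3\|Y_k^j\|^2\le2\|\tilde c_k-(1-\beta_k)\tilde c_k'\|^2+2(1+i_k)^4\big(\|z_k-z_k'\|+\beta_k\tau\big)^2.$$
Every fixed power of $1+i_k$ is at most $C2^{i_k}$. Hölder's inequality with exponent $q/2>1$ therefore bounds the expectation of the right side by $C\beta_k^2\ell_k^2$. Consequently
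$$\sum_{k\ge1}\sum_{j\ge0}(j+1)^3\,\mathbb E\|X_k^j\|^2<\infty.\tag{12}$$

*Step 2: the error vanishes.* By (6) and dominated convergence, $\sum_j\bar h_j=\nabla f$ and $\sum_j\|e_0^j\|<\infty$. In particular $e_k=\sum_je_k^j$. Let $W_j(t,k)=\prod_{l=t+1}^k(1-\beta_{l,j})$. By (7),
$$e_k=I_k+\sum_jU_k^j,\qquad I_k=\sum_jW_j(0,k)e_0^j,\qquad U_k^j=\sum_{t=1}^kW_j(t,k)X_t^j.$$
For each $j$ we have $\sum_k\beta_{k,j}=\infty$, so $W_j(0,k)\to0$. Dominated convergence gives $I_k\to0$.

Next,
$$\mathbb E_{k-1}\|U_k^j\|^2\le(1-\beta_{k,j})\|U_{k-1}^j\|^2+\mathbb E_{k-1}\|X_k^j\|^2.$$
By (12) and Robbins–Siegmund, $\|U_k^j\|$ converges and $\sum_k\beta_{k,j}\|U_{k-1}^j\|^2<\infty$. Hence $U_k^j\to0$ for every $j$.

The same theorem shows that $V_k=\sum_j(j+1)^2\|U_k^j\|^2$ is almost surely bounded. By Cauchy–Schwarz, $\sum_{j\ge i}\|U_k^j\|\le\sqrt{V_k/i}$ for $i\ge1$, so the tails are small uniformly in $k$. Therefore $e_k\to0$ almost surely.

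*Step 3: the lower limit.* Put $N_k=\|\nabla f(x_k)\|$. For large $k$, inequality (8) applies and $\|e_k\|\le1$, so
$$\omega_k\ge\frac{\Lambda\bar\alpha}{(k+1)(1+N_k)}.\tag{13}$$
Suppose that $N_k\ge\epsilon>0$ for all large $k$. By Step 2, (8) and (13), $f$ eventually decreases by at least a constant multiple of $1/(k+1)$ at each step. This contradicts Assumption 1.

*Step 4: the limit.* For all $t,j\ge0$,
$$\sum_{k\ge t}\frac{W_j(t,k)}{k+1}\le3(j+1).\tag{14}$$
Indeed, the term $k=t$ is at most $1$, and the terms with $k+1\le8^j$ sum to at most $1+3j$. For the remaining terms, $1/(k+1)\le\beta_{k,j}$. Each is then at most $W_j(t,k-1)-W_j(t,k)$, so they sum to at most $1$.

Orthogonality, (12) and (14) give $\sum_k\mathbb EV_k/(k+1)<\infty$. Also, by (6),
$$\sum_j(j+1)\|\phi_j(z)\|\le C\|z\|\log(2+\|z\|).$$
Since $\|z\|\le\sum_l\|\zeta^l\|$, the additional hypothesis makes the right side integrable at $x_0$. Thus $\sum_j(j+1)\|e_0^j\|<\infty$, and (14) gives $\sum_k\|I_k\|/(k+1)<\infty$.

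Because $I_k\to0$ and $\|e_k\|^2\le2\|I_k\|^2+4V_k$, it follows that $\sum_k\omega_k\|e_k\|^2<\infty$ almost surely. Now (8), (13) and Assumption 1 show that $f(x_k)$ converges and
$$\sum_k\frac{N_k^2}{(k+1)(1+N_k)}<\infty.$$

Finally, $|N_{k+1}-N_k|\le L\Lambda\bar\alpha/(k+1)$. Every sufficiently late passage of $N_k$ from below $\epsilon$ to above $2\epsilon$ therefore adds at least $\epsilon^3/(2L\Lambda\bar\alpha(1+\epsilon))$ to this series. There are only finitely many such passages. Together with Step 3, this proves $N_k\to0$. ∎

### Proof of Theorem 5

Here $\omega_k=\omega=\sqrt\beta/(250L)$, so (8) applies. Sum it over $k<T$, take expectations, and use Theorem 3. The terms in $\mathbb E\|s_k\|^2$ can be dropped, because
$$\frac32\,\omega\cdot\frac{3456L^2}{\beta}=\frac{5184}{62500\,\omega}\le\frac1{8\omega}.$$
Since $T\ge\Delta/(\omega\delta^2)$, what remains is
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le\frac{4\kappa\Delta}{\omega T}+54\kappa\delta^2\le58\kappa\delta^2\le\epsilon^2.$$

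The cost is at most $3m+6T=O(R+L\Delta\tau/\delta^3)$. In both cases of (4), $\tau/\delta\le2(3\sigma/\delta)^{\max\{1,p'/q\}}$, which gives $O(Q)$. In the first case $\tau\le3\bar\sigma+\delta$, which gives (5). ∎

### Proof of Theorem 6

Notation introduced in this proof is local to it. All instances have $x_0=0$.

*Step 1: two channels.* Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $0<\pi\le1/4$. We use two random vectors $w$ with $\mathbb E[w\mid u]=u$, and write $A_s=\|w\|_{L^s}\ge1$.

- **Erasure.** Take $w=u/\pi$ with probability $\pi$, and $w=0$ otherwise. Then $A_s=\pi^{1/s-1}$.
- **Signs.** Multiply the coordinates of $u/\sqrt\pi$ by independent signs of mean $\sqrt\pi$. Then $A_s=\pi^{-1/2}$.

Given $t$ independent outputs of either channel, the coordinates of $u$ are conditionally independent. Let $\mu_t$ be the conditional mean of $u$. We claim that
$$\mathbb E\|\mu_t\|^2\le8t\pi\qquad\text{if }t\pi\le1.$$
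For erasure, the left side is the probability of seeing a nonzero output, which is at most $t\pi$. For signs, a coordinate of $\mu_t$ equals $d^{-1/2}\tanh(B\operatorname{artanh}\sqrt\pi)$, where $B$ is the sum of the observed signs in that coordinate. The claim follows from $\operatorname{artanh}\sqrt\pi\le2\sqrt\pi$ and $\mathbb EB^2\le t+t^2\pi\le2t$.

Put $t_*=\lceil2^{-14}/\pi\rceil$. Since $\mu_t$ is a martingale, Doob's inequality gives
$$\mathbb P\Big(\max_{t<t_*}\|\mu_t\|>\tfrac1{16}\Big)\le\tfrac18.\tag{15}$$
Suppose that $\|\mu_t\|\le1/16$, and that $y$ is a vector in the unit ball determined by the outputs and by independent randomness. Hoeffding's inequality gives, conditionally on these data,
$$\mathbb P\big(u^\top y\ge\tfrac18\big)\le e^{-d/512}.\tag{16}$$

*Step 2: the instance.* Write $x=(x^1,\dots,x^K)\in(\mathbb R^d)^K$, and draw $u_1,\dots,u_K$ independently as above. A sample is $\xi=(w_1,\dots,w_K)$, where the $w_i$ are independent channel outputs for the $u_i$.

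Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
$$\psi(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad a_0=1,\qquad a_i=u_i^\top\psi(x^i),\qquad S_i=\sum_{j=i}^K(8a_j-1)_+^3,$$
$$f(x)=\frac18\|x\|^2-\sum_{i=1}^K\Gamma(a_{i-1})(1+a_i),$$
$$F(x,\xi)=f(x)-\sum_{i=1}^K\Gamma(a_{i-1})\big(1-\Gamma(S_i)\big)(w_i-u_i)^\top\psi(x^i).$$
For fixed $u_1,\dots,u_K$, we have $\mathbb EF=f$, $\mathbb E\nabla F=\nabla f$, and $f(0)-\inf f\le2K$.

The gradient and Hessian of $y\mapsto v^\top\psi(y)$ have norm $O(\|v\|)$, independently of $d$. Each link in $f$ involves at most two consecutive blocks, so $\|\nabla^2f\|=O(1)$. Where $S_i\le1$, we have
$$\|\nabla S_i\|^2\le576\sum_{j\ge i}(8a_j-1)_+^4\le576,$$
and $\nabla^2S_i$ is block diagonal with bounded blocks. Hence the $i$-th noise term has gradient and Hessian of norm $O(\|w_i-u_i\|)$.

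These derivatives vanish outside the set $\{a_{i-1}>\frac14,\ S_i<\frac12\}$. These sets are disjoint, since $a_j>\frac14$ forces $S_i>1$ for all $1\le i\le j$. So at most one noise term contributes at each $x$. Integrating the Hessian along a segment and using Minkowski's inequality, we obtain a universal $C_0\ge1$ with
$$\|\nabla F(x,\xi)-\nabla f(x)\|_{L^p}\le C_0A_p,\qquad\|\nabla F(x,\xi)-\nabla F(y,\xi)\|_{L^q}\le C_0A_q\|x-y\|.\tag{17}$$

*Step 3: if $a_K<\frac12$, then $\|\nabla f(x)\|\ge\frac18$.* Let $i$ be the first index with $a_i<\frac12$. Write $a=a_i$, $\psi=\psi(x^i)$ and $\rho=\sqrt{1+\|x^i\|^2}$. Since $\Gamma(a_{i-1})=1$ and $\Gamma'\ge0$, block $i$ of the gradient is
$$D=\frac\rho4\,\psi-\frac b\rho\,(u_i-a\psi)\qquad\text{for some }b\ge1.$$
Therefore
$$-u_i^\top D=\frac{b(1-a^2)}{\rho}-\frac{\rho a}{4},\qquad\psi^\top D=\frac\rho4\big(1-\rho^{-2}\big)-\frac{ab}{\rho^3}.$$
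Both quantities are at most $\|D\|$. There are three cases.

- If $a\le-\frac12$, the first is at least $\frac18$.
- If $|a|<\frac12$ and $\rho^2\le4b$, the first is at least $b/(4\rho)\ge\frac18$.
- If $|a|<\frac12$ and $\rho^2>4b$, the second is at least $\frac38-\frac1{16}$.

*Step 4: progress is slow.* Treat the output as a final query, repeated indefinitely. On the open set $\{\max_{j\ge i}a_j<\frac18\}$, the formula for $F$ simplifies:

- all links and noise terms after the $i$-th vanish;
- link $i$ and its noise term combine to $-\Gamma(a_{i-1})\big(1+w_i^\top\psi(x^i)\big)$;
- the earlier sums $S_j$ lose their terms of index at least $i$.

Let $F^{(i)}$ be the function given everywhere by this simplified formula. It depends only on $u_1,\dots,u_{i-1}$ and $w_1,\dots,w_i$.

We simulate the algorithm in $K$ stages, answering with $F^{(i)}$ during stage $i$. After a query $(x,\iota)$ in that stage, uncover the entry $w_i$ of sample $\iota$. If it is already uncovered, uncover instead the entry $w_i$ of the first sample for which it is still hidden. Let $\mu_t$ be the conditional mean of $u_i$ after $t$ entries. End the stage as soon as $\|\mu_t\|>\frac1{16}$ or $t=t_*$.

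Each query in stage $i$ is determined by the random seed, the data of the earlier blocks, and the entries uncovered so far. So is the index of the next entry. Hence, given $u_i$, the uncovered entries are independent channel outputs. The vectors $u_j$ with $j>i$ remain uniform and independent of the query. Thus (16) applies to every query of stage $i$ and every $j\ge i$.

Choose $d$ with $K^2t_*e^{-d/512}\le\frac14$. By a union bound, with probability at least $\frac34$, every query of every stage $i$ satisfies $\max_{j\ge i}a_j<\frac18$. On this event, by induction, the simulated run coincides with the true run.

By (15), each stage is shorter than $t_*$ with probability at most $\frac18$. By Markov's inequality, the stages contain at least $Kt_*/2$ queries in total with probability at least $\frac34$. Combining the two events with Step 3, an algorithm that makes fewer than $Kt_*/2$ queries has
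$$\mathbb E\|\nabla f(\hat x)\|\ge\tfrac1{16}.\tag{18}$$
This is an average over $u_1,\dots,u_K$, so it also holds for some fixed choice of them.

*Step 5: scaling.* Put $A=\sigma/(32C_0\epsilon)$. Choose $c_0$ so that $A\ge2$ and $8\epsilon^2\le L\Delta$. Take $\pi=A^{-p'}$ for erasure and $\pi=A^{-2}$ for signs. In both cases $\pi\le\frac14$ and $A_p=A$. Set
$$\ell=\frac{32\epsilon C_0A_q}{L},\qquad K_*=\frac{L\Delta}{2^{11}C_0A_q\epsilon^2},\qquad K=\lfloor K_*\rfloor.$$

Suppose that $K_*\ge1$. By (17), the function $32\epsilon\ell\,F(x/\ell,\xi)$ satisfies Assumptions 1–3. By (18), the expected gradient norm at the output is at least $2\epsilon$ unless the algorithm makes at least $2^{-16}K_*/\pi$ queries. Now $1/(\pi A_q)$ equals $A^{p'/q}$ for erasure and $A$ for signs. The channel with the larger value gives the second term of $Q$.

For the first term, take $n=1$, $u=\pm1$, the erasure channel with $\pi=A^{-p'}$, and
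$$F(x,w)=\tfrac L2x^2-4\epsilon wx.$$
The initial gap is $8\epsilon^2/L\le\Delta$, the gradient is $L$-Lipschitz, and the noise has $L^p$ norm at most $8\epsilon A\le\sigma$. With fewer than $A^{p'}/2$ queries, all observed samples are zero with probability at least $\frac12$. On that event $u$ is uniform and independent of $\hat x$, so the conditional mean of $|L\hat x-4\epsilon u|$ is at least $4\epsilon$. Thus $\mathbb E|f'(\hat x)|\ge2\epsilon$.

Finally, if $K_*<1$ for the channel chosen above, then $K_*/\pi\le A^{p'}$ because $p'\ge2$. The one-dimensional bound then covers the second term as well. In all cases, the larger of the two bounds exceeds $c_pQ$ for a constant $c_p>0$ depending only on $p$. ∎
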